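# A Short Analysis of Approximate Top-k Queries on Empirical Entropy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SWOPE algorithm of Chen and Wang answers approximate top-k queries on empirical entropy from a growing random sample. However, its analysis is spread over three papers and a technical report, and it uses a martingale inequality for random permutations.

We give a short, self-contained proof of its correctness and expected running time, with the algorithm and all its constants unchanged. Correctness follows from one derivative of unnormalized entropy, Jensen's inequality, an induction that deletes one record, and a pruning invariant. The same argument bounds the running time with probability $1-p_f$, which is what the published proof establishes. A Chernoff bound on counts then gives the bound in expectation for every $p_f$, as originally stated.

**KEYWORDS:** Empirical Entropy; Top-k Query; Sampling Without Replacement

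## 1 INTRODUCTION

The empirical entropy of an attribute is the entropy of its value in a uniformly chosen record. Finding the $k$ attributes of largest entropy by a full scan of $N$ records and $h$ attributes takes $O(hN)$ time. Chen and Wang [5] show that sampling suffices if a relative error $\epsilon$ is allowed. Their main result consists of a correctness guarantee and an expected time bound [5, Theorems 1–2]. We know of no other analysis of their algorithm.

We reprove both statements. The existing proof is shortened in four places.

- **Confidence intervals.** A comparison of two averages over subsets, whose common terms cancel, replaces the inequality for permutations. The bias needs only a first-moment computation.
- **Dependent rounds.** The martingale argument across rounds is dropped, since a union bound suffices.
- **Sample size.** A one-line estimate replaces [5, Lemma 4]. It also makes the dependence on the support size linear instead of quadratic.
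- **Pruning.** One invariant serves both correctness and running time.

Section 3 thus recovers everything that the published proofs of the two theorems establish, including the estimates they import. Those proofs do not account for the time spent when a confidence interval fails. Section 5 supplies this missing step.

## 2 PRELIMINARIES

### 2.1 Problem Definition

Logarithms are binary unless written $\ln$. The dataset $\mathcal D$ has $N\ge4$ records and a set $A$ of $h$ attributes. Attribute $\alpha$ takes $u_\alpha$ distinct values, and $u=\max_\alpha u_\alpha\ge2$. For a nonempty set $S$ of records, $H_S(\alpha)$ is the entropy of the value of $\alpha$ in a uniform record of $S$. Write $H(\alpha)=H_{\mathcal D}(\alpha)$, and list the attributes as $\alpha_1^*,\dots,\alpha_h^*$ in nonincreasing order of $H$. Fix $1\le k\le h$ and $\epsilon,p_f\in(0,1)$, and put $\theta=H(\alpha_k^*)$.

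**Definition 1 (Approximate top-k answer).** *A list of distinct attributes $\alpha_1',\dots,\alpha_k'$ with estimates $\hat H(\alpha'_i)$ is an approximate top-k answer if, for every $i\le k$,*

$$\hat H(\alpha_i')\ge(1-\epsilon)H(\alpha_i')\qquad\text{and}\qquad H(\alpha_i')\ge(1-\epsilon)H(\alpha_i^*).$$

### 2.2 Existing Solution

**Main algorithm.** The parameters of SWOPE [5] are

$$\Lambda=\log\frac{h\log N}{p_f},\qquad M_0=\min\left\{N,\left\lceil\frac{\Lambda\log^2N}{\log^2u}\right\rceil\right\},$$

$$i_{\max}=\left\lceil\log\frac N{M_0}\right\rceil+1,\qquad p=\frac{p_f}{h\,i_{\max}},\qquad L=\ln\frac2p .$$

Note that $\Lambda>1$, $M_0\ge2$ and $i_{\max}\le2\log N$, so $\ln2\le L\le3\Lambda$. For a sample $S$ of size $M$, let $K=\max\{M,N-M\}$ and

$$\beta=\log\frac M{M-1}+\frac{\log(M-1)}M,\qquad v=\frac{M(N-M)}{(N-\frac12)(1-\frac1{2K})},$$

$$\lambda=\beta\sqrt{\frac{vL}2},\qquad b(\alpha)=\log\left(1+\frac{(u_\alpha-1)(N-M)}{M(N-1)}\right).$$

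The interval of $\alpha$ has endpoints $\underline H(\alpha)=H_S(\alpha)-\lambda$ and $\overline H(\alpha)=H_S(\alpha)+\lambda+b(\alpha)$.

> **Algorithm 1: SWOPE-Top-k [5].** Shuffle the records uniformly. Set $C\leftarrow A$ and $M\leftarrow M_0$, and repeat the following round.
>
> 1. Compute the interval of every $\alpha\in C$ from the first $M$ records.
> 2. Let $\alpha_1',\dots,\alpha_k'$ be the candidates with the largest upper bounds, in nonincreasing order.
> 3. If $2\lambda+\max_{i\le k}b(\alpha_i')\le\epsilon\overline H(\alpha_k')$, return them.
> 4. Remove every candidate whose upper bound is below the $k$-th largest lower bound in $C$. Set $M\leftarrow\min\{N,2M\}$.

At $M=N$ the intervals are exact and the test succeeds. The estimate $\hat H$ may be any point of the final interval; [5] takes the midpoint. As in [5], a round costs $O(hM)$, so a run costs $O(h)$ times its final sample size.

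**Standard tools.** We use two textbook facts due to Hoeffding [7].

- **(H1)** If $X$ takes values in an interval of length $c$, then $\mathbb Ee^{sX}\le\exp(s\,\mathbb EX+s^2c^2/8)$ for all real $s$.
- **(H2)** If a fraction $\pi$ of a population is marked, and $X$ counts the marked items in a uniform $M$-subset, then $\mathbb Ee^{sX}\le(1-\pi+\pi e^s)^M$ for all real $s$.

Only Section 5 uses (H2).

## 3 PROPOSED PROOF

### 3.1 Lower and Upper Bounds

**Unnormalized entropy.** For a nonnegative vector $x$ with coordinate sum $|x|$, put

$$Z(x)=|x|\log|x|-\sum_i x_i\log x_i,\qquad 0\log0=0.$$

This is $|x|$ times the entropy of $x/|x|$, so $Z(cx)=cZ(x)$ for $c\ge0$. Let $e_i$ be the $i$-th unit vector.

**Lemma 1.** *For $a>0$,*

$$0\le Z(x+ae_i)-Z(x)\le Z(|x|,a)\le a\log\frac{e(|x|+a)}a .$$

*Proof.* Since $\partial Z/\partial x_i=\log(|x|/x_i)$, the difference equals $\int_0^a\log\frac{|x|+t}{x_i+t}\,dt\ge0$. Replacing $x_i$ by $0$ in the denominator can only increase the integral, and gives $Z(|x|,a)=a\log\frac{|x|+a}a+|x|\log(1+\frac a{|x|})$. The last term is at most $a\log e$. □

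**Lemma 2.** *For a uniform $M$-subset $S$, we have $\underline H(\alpha)\le H(\alpha)\le\overline H(\alpha)$ with probability at least $1-p$.*

*Proof.* Assume $M<N$ and suppress $\alpha$. We show that $0\le H-\mathbb EH_S\le b$ and that $\Pr[|H_S-\mathbb EH_S|>\lambda]\le p$.

*Mean.* Let $P$ and $Q$ be the distributions of the attribute in $\mathcal D$ and in $S$. Let $V$ be its value in a uniform record of $S$. Then $V$ has law $P$, and conditional law $Q$ given $S$. Hence $H-\mathbb EH_S=\mathbb E\log(Q_V/P_V)$. This is an average of relative entropies, so it is nonnegative.

Given the chosen record, the rest of $S$ is a uniform $(M-1)$-subset of the other $N-1$ records. Therefore

$$\mathbb E\frac{Q_V}{P_V}=\sum_{i=1}^{u_\alpha}\mathbb E[Q_i\mid V=i]=\sum_{i=1}^{u_\alpha}\frac1M\left(1+(M-1)\frac{NP_i-1}{N-1}\right)=2^b .$$

Jensen's inequality gives $H-\mathbb EH_S\le b$.

*Deviation.* For a $K$-subset $W$, let $f(W)=H_W$ if $K=M$, and $f(W)=H_{\mathcal D\setminus W}$ otherwise. For uniform $W$, the variable $f(W)$ has the law of $H_S$.

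Exchanging one record changes $f$ by at most $\beta$. Indeed, the two samples share $M-1$ records, say with count vector $x$. By Lemma 1, both values of $Mf$ lie between $Z(x)$ and $Z(x)+Z(M-1,1)=Z(x)+M\beta$.

Fix a real $s$. For a set $T$ of $n\ge K$ records, let $F(T)$ and $G(T)$ be the averages of $f$ and of $e^{sf}$ over the $K$-subsets of $T$. We claim that

$$G(T)\le\exp\left(sF(T)+\frac{s^2\beta^2}8\sum_{j=K}^{n-1}\frac{K^2}{j^2}\right).\tag{1}$$

For $n=K$ this is an equality. For $n>K$, the numbers $F(T)$ and $G(T)$ are the averages of $F(T-r)$ and $G(T-r)$ over $r\in T$. In the difference $F(T-r)-F(T-r')$, the subsets that avoid both records cancel. The others form a fraction $K/(n-1)$ of each average, and they pair up by exchanging $r$ and $r'$. So the values $F(T-r)$ lie in an interval of length $\beta K/(n-1)$. Apply (1) to each $T-r$, average over $r$, and use (H1). This proves (1) for $T$.

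Now take $T=\mathcal D$. The sum in (1) is at most

$$K^2\sum_{j=K}^{N-1}\left(\frac1{j-\frac12}-\frac1{j+\frac12}\right)=\frac{K^2(N-K)}{(K-\frac12)(N-\frac12)}=v .$$

Markov's inequality with $s=\pm4\lambda/(\beta^2v)$ bounds each tail by $\exp(-2\lambda^2/(\beta^2v))=p/2$. □

**Width of the intervals.** We have $M\beta\le\log(eN)$, $v\le2M$ and $b(\alpha)\le2u/M$. So every width $2\lambda+b(\alpha)$ is at most $2\log(eN)\sqrt{L/M}+2u/M$. This is at most $\kappa$ once

$$M\ge m(\kappa):=\frac{16L\log^2(eN)}{\kappa^2}+\frac{4u}\kappa .\tag{2}$$

We read $1/0$ as $\infty$.

### 3.2 Approximate Top-k Query Processing

For $0\le\delta<1$, call a round *$\delta$-valid* if every $\alpha\in A$ satisfies

$$\overline H(\alpha)\ge(1-\delta)H(\alpha)\qquad\text{and}\qquad\underline H(\alpha)\le(1+\delta)H(\alpha).$$

This is a property of a prefix of the shuffle, so it is defined whether or not the algorithm reaches that round. The present section needs only $\delta=0$.

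**Lemma 3.** *The set $C$ always has at least $k$ elements. Let $i\le k$, and let $c_i$ be the $i$-th largest true entropy in $C$ at the start of a $\delta$-valid round. Then $\overline H(\alpha_i')\ge(1-\delta)c_i$. After pruning, the $i$-th largest true entropy in $C$ is at least $(1-2\delta)c_i$.*

*Proof.* The $k$ candidates with the largest lower bounds always survive, which gives the first claim. The $i$ candidates of largest true entropy have upper bounds at least $(1-\delta)c_i$, which gives the second. If one of these $i$ candidates, say $\alpha$, is pruned, then each of those $k$ survivors $\gamma$ satisfies

$$(1+\delta)H(\gamma)\ge\underline H(\gamma)>\overline H(\alpha)\ge(1-\delta)c_i .$$

The third claim follows from $(1-\delta)/(1+\delta)\ge1-2\delta$. □

**Theorem 1.** *For arbitrary support sizes, with probability at least $1-p_f$, Algorithm 1 returns an approximate top-k answer and samples at most $2\max\{M_0,m(\epsilon\theta)\}$ records.*

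*Proof.* Each prefix of the shuffle is a uniform subset of its size. By Lemma 2 and a union bound, all rounds are $0$-valid with probability at least $1-h\,i_{\max}p=1-p_f$. On this event, Lemma 3 gives $\overline H(\alpha_i')\ge c_i=H(\alpha_i^*)$ in every round. When the algorithm stops, its test yields

$$\underline H(\alpha_i')\ge\overline H(\alpha_i')-\epsilon\overline H(\alpha_k')\ge(1-\epsilon)\overline H(\alpha_i')\ge(1-\epsilon)\max\{H(\alpha_i'),H(\alpha_i^*)\}.$$

Both $\hat H(\alpha_i')$ and $H(\alpha_i')$ are at least $\underline H(\alpha_i')$, so Definition 1 holds. Finally, $\overline H(\alpha_k')\ge\theta$ in every round, so by (2) the test succeeds once $M\ge m(\epsilon\theta)$. □

**Theorem 2.** *Treat $u$ as a constant, as in [5]. For every $p_f\in(0,1)$, Algorithm 1 has expected running time*

$$O\left(\min\left\{hN,\ \frac{h\log(h\log N/p_f)\log^2N}{\epsilon^2H^2(\alpha_k^*)}\right\}\right).$$

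The bound $O(hN)$ always holds. Since $\theta\le\log u$ and $L\le3\Lambda$,

$$B:=\max\{M_0,m(\epsilon\theta/2)\}=O\left(\frac{\Lambda\log^2N}{\epsilon^2\theta^2}\right).$$

It therefore suffices to show that the expected final sample size is $O(B)$. Theorem 1 bounds it by $2B+p_fN$. This proves Theorem 2 for $p_f\le1/N$, which includes the experimental setting of [5]. The proof for general $p_f$ is in Section 5.

## 4 EXTENSION TO OTHER QUERIES

**Filtering.** Given a threshold $0<\eta\le\log u$, the filtering algorithm of [5] treats each remaining attribute as follows. If its interval has width below $2\epsilon\eta$, it decides by comparing the midpoint with $\eta$. Otherwise it accepts if $\underline H\ge(1-\epsilon)\eta$, and failing that it rejects if $\overline H<(1+\epsilon)\eta$.

In a $0$-valid round, accepted attributes have $H\ge(1-\epsilon)\eta$ and rejected ones have $H<(1+\epsilon)\eta$, as the query requires. By (2), every attribute is decided once $M\ge m(\epsilon\eta)$, whatever the sample. This gives [5, Theorems 3–4], with a worst-case time bound.

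**Mutual information.** Write $I(\alpha_t,\alpha)=H(\alpha_t)+H(\alpha)-H(\alpha_t,\alpha)$, and view the pair as one attribute with at most $u_{\alpha_t}u_\alpha$ values. Lemma 2 holds for any $p\in(0,1)$ and with any upper bound on the support size. Take $p=p_f/(3(h-1)i_{\max})$ and combine the three intervals. Their widths add, so (2) applies with $\kappa/3$ and $u^2$ in place of $\kappa$ and $u$.

The arguments for Lemma 3, Theorem 1 and filtering use only the intervals, so they carry over. For top-k queries on mutual information, this gives correctness and the time bound with probability $1-p_f$. It gives the bound in expectation when $p_f\le1/N$. We make no claim about that expectation for larger $p_f$.

## 5 THEORETICAL ANALYSIS

A failed interval can cause a good attribute to be pruned. The remaining candidates might then have so little entropy that the algorithm reads all $N$ records. We show that, except with probability $1/N$, the $k$-th largest entropy in $C$ stays at least $\theta/2$ while $M\le N/2$. The argument does not use Lemma 2.

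**Lemma 4.** *Let $256u^2\le M\le N/2$ and $0<\delta<1$. The round with sample size $M$ fails to be $\delta$-valid with probability at most $2hu\exp(-\delta\sqrt{LM}/(2u))$.*

*Proof.* Put $a=\sqrt{L/M}/(2u)$. Fix an attribute, and pad its distributions $P$ and $Q$ with zeros to length $u$. For $|s|\le1$, (H2) and $e^s-1\le s+s^2$ give $\mathbb Ee^{sMQ_i}\le e^{MP_i(s+s^2)}$. By Markov's inequality with $s=\pm\delta$, each of

$$Q_i\le(1+\delta)P_i+a,\qquad(1-\delta)P_i\le Q_i+a\tag{3}$$

fails with probability at most $e^{-\delta aM}$. There are $2hu$ such inequalities over all attributes. Suppose that they all hold.

Since $M\beta\ge\log M$ and $v\ge M(N-M)/N\ge M/2$, we have $\lambda\ge ua\log M$. By Lemma 1, adding $a$ to all $u$ coordinates of a vector with sum at most $2$ increases $Z$ by at most

$$ua\log\frac{e(2+ua)}a=ua\log\left(eu\left(1+4\sqrt{M/L}\right)\right)\le ua\log\left(16u\sqrt M\right)\le\lambda .$$

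Here we used $L\ge\ln2$ and $16u\le\sqrt M$. As $Z$ is homogeneous and nondecreasing in each coordinate, applying it to (3) gives

$$H_S\le(1+\delta)H+\lambda,\qquad(1-\delta)H\le H_S+\lambda .$$

So the round is $\delta$-valid. □

*Proof of Theorem 2.* We may assume that $N>4B$ and that $N$ exceeds a constant depending only on $u$, since otherwise $N=O(B)$. In particular, $M_0\ge\Lambda\log^2N/\log^2u\ge256u^2$.

Call round $j=0,1,\dots$ *early* if $2^jM_0\le N/2$, and set $\delta_j=2^{-j/2}/16$. Lemma 4 gives the same bound for every early round. Since $2h\,i_{\max}\le e^L$ and $L\le2\sqrt{L\Lambda}$, the probability that some early round $j$ is not $\delta_j$-valid is at most

$$2hu\,i_{\max}\exp\left(-\frac{\sqrt{LM_0}}{32u}\right)\le u\exp\left(-\sqrt{L\Lambda}\left(\frac{\log N}{32u\log u}-2\right)\right)\le\frac1N .$$

The last step holds for all $N$ beyond a constant depending only on $u$, because $L\Lambda\ge\ln2\cdot\log\log N\to\infty$.

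Outside this event, Lemma 3 shows that every early round reached by the algorithm has

$$\overline H(\alpha_k')\ge\theta\prod_{j\ge0}(1-2\delta_j)\ge\theta\Big(1-2\sum_{j\ge0}\delta_j\Big)\ge\frac\theta2 .$$

Some round has $B\le M\le2B$, and it is early because $N>4B$. By (2), the algorithm stops no later than this round. The expected final sample size is thus at most $2B+N\cdot(1/N)=O(B)$. □

**Remark.** The constant obtained here grows very quickly with $u$, but it is independent of $N,h,k,\epsilon$ and $p_f$. For large supports, the explicit bound of Theorem 1 is more informative.

## 6 RELATED WORK

The algorithm, the two main guarantees, and the final chain of inequalities in the proof of Theorem 1 are due to Chen and Wang [5]. Lemma 2 is their Lemma 3. They derive it from the bias and sensitivity bounds of Wang and Ding [12] and the permutation inequality of El-Yaniv and Pechyony [6].

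Our contribution to Lemma 2 is a short direct proof, and the ideas behind it are known. Bounding the bias through relative entropy and Jensen's inequality follows Paninski [10]. Antos and Kontoyiannis [2] applied bounded differences to sample entropy. The induction (1) is an elementary form of the martingale method of [6] and reaches the same constant. The same sum of squares appears for hypergeometric counts in Lee and Kim [9]; see also Bardenet and Maillard [3]. Ai et al. [1] use induction by deletion for a different inequality on subsets. Sambale and Sinulis [11] obtain bounded differences from log-Sobolev inequalities, but their constant is too weak for the radius $\lambda$.

The gap between high-probability and expected cost is a known issue for elimination algorithms in bandit problems [8]. Chen and Li [4] close it by transforming the algorithm. Section 5 instead keeps the algorithm and uses the standard monotonicity of unnormalized entropy to limit the loss from wrong eliminations. We have not seen this argument elsewhere.

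## 7 CONCLUSION

We have proved the correctness and expected running time of SWOPE for top-k queries on empirical entropy, citing only two classical inequalities of Hoeffding. The proof keeps the original confidence intervals, stopping rule and pruning rule, and it covers every failure probability.
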